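\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Fam}{\mathcal F}
\newcommand{\Cl}{\mathcal R}
\newcommand{\Ev}{\mathfrak E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\IW}{IW}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assinner}{Assumption}
\newenvironment{assumption}[2]{\renewcommand{\theassinner}{#1}\begin{assinner}[#2]}{\end{assinner}}

\title{\bfseries Sharp Guarantees for Graph-Guided Bayesian Factor Analysis:\\
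Dimension-Free Community Selection\\ and Oracle Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-guided Bayesian factor analysis chooses communities of correlated variables by a forward search that ends when the evidence lower bound first drops. Its existing theory has several restrictions: a separation condition that can fail for large communities, a fixed number of communities, a learning rate and candidates fixed in advance, and a covariance rate that loses logarithmic factors. We give a nonasymptotic analysis of the same procedure without these restrictions. For sample size $n$ and learning rate $\alpha$, we allow up to order $\{\alpha n/\log(\alpha n)\}^{1/2}$ communities of arbitrary sizes, and $\alpha$ may depend on the data. When the true partition is a candidate, we identify a single curve whose decrease is, up to near ties, necessary and sufficient for recovery. Recovery also holds whenever the candidate paths keep adding positively correlated communities, which can be checked from the data. For fixed candidates the number of variables $p_0$ is unrestricted. For arbitrary data-dependent candidates and a fixed number of communities, the guarantee holds up to $p_0$ of order $n$, and for fixed $\alpha$ it fails beyond this order. The variational posterior contracts at the rate $\{d_*/(\alpha n)\}^{1/2}$, where $d_*$ counts the parameters. For fixed $\alpha$, its mean is first-order equivalent to the maximum-likelihood estimator that knows the true partition.
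\end{abstract}

\section{Introduction}

In omics and imaging studies, the variables often fall into groups that vary together, while many variables belong to no group. A factor model with one factor per group describes such data with few parameters, and each factor inherits the meaning of its group. The groups and their number are unknown and have to be learned from the data.

\citet{fan2026} proposed graph-guided Bayesian factor analysis (gg-BFA) for this purpose. A dense-subgraph search produces several nested paths of communities. A forward search then compares them by the evidence lower bound (ELBO) of a fractional posterior and ends at the first decrease. Their Theorems~1 and~2 state that, if the true partition is a candidate, the search selects it and the covariance is estimated at the rate $\{d_*\log n/(n\alpha(1-\alpha))\}^{1/2}$. The number $K_*$ of communities, the learning rate $\alpha<1$ and the paths are fixed. The theorems also need their Assumption~(W), by which the R\'enyi bias with $K-1$ communities exceeds the Kullback--Leibler (KL) bias with $K$ communities. They show that (W) can fail even along the true path. Their extension to a growing number $p_0$ of variables requires $\log p_0=o(n^{1/3})$ and a uniform form of (W), adds a term in $\log p_0$ to the rate, and does not cover the posterior mean.

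Related work does not close these gaps. \citet{ohn2026} introduced the stopping rule and analyzed it under a condition on the ratio of successive risks. \citet{cherief2018} and \citet{ohn2024} give risk bounds for selection and aggregation by the ELBO, and \citet{zhang2023} relate the mean-field ELBO to BIC. Expansions for regular models do not apply here, because a superfluous community puts the truth on the boundary of the parameter space. \citet{bunea2020} obtain minimax recovery thresholds for variable clustering in block covariance models, using different algorithms. For exact power posteriors in a fixed parametric model, \citet{ray2026} study data-driven learning rates and find that the posterior mean is equivalent to the maximum-likelihood estimator when $\alpha\gg n^{-1/2}$.

We keep the algorithm, prior and variational family of gg-BFA and strengthen its guarantees in four ways. First, we replace (W) by a condition that is also necessary up to near ties, and we show that no condition is needed along the true path (Theorem~\ref{thm:sel}). Second, the bounds are nonasymptotic, do not depend on $p_0$ or the community sizes, allow $K_*$ to grow, and hold simultaneously over learning rates. Third, we remove the logarithms from the covariance rate and identify the leading term of the posterior mean (Theorem~\ref{thm:cov}). Finally, we allow the candidates to depend on the data and determine the order of $p_0$ up to which this dependence can be arbitrary (Theorem~\ref{thm:low}). Section~\ref{sec:methods} states the results, Section~\ref{sec:disc} discusses them, and the appendices contain the proofs.

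\section{Methods}\label{sec:methods}

\subsection{Exploratory step: early-stopped community selection}

We recall the procedure of \citet{fan2026}. The observations $x_1,\ldots,x_n$ are independent $\mathcal N_{p_0}(0,\Omega_*)$, and $S=n^{-1}\sum_ix_ix_i^\top$.

\paragraph{Selection model.}
A partition $\rho=(\V_1,\ldots,\V_K;\V_0)$ divides the variables into $K$ communities of sizes $b_h\ge2$ and a background of size $b_0\ge0$. We call all $K+1$ sets blocks and ignore the order of the communities. For $\theta=(\Phi,v_0,\ldots,v_K)$ with $\Phi\succ0$ and $v_h>0$, the model covariance is
\[
\Omega_\rho(\theta)=A\Phi A^\top+D ,
\]
where $A$ is the $p_0\times K$ membership matrix and $D$ is diagonal with entry $v_h$ on $\V_h$. The prior is $\Pi_K=\IW_K(K+2,I/2)\otimes\IG(2,1/2)^{\otimes(K+1)}$.

\paragraph{Variational posterior and ELBO.}
Let $m=\alpha n$ be the effective sample size. The variational family consists of the laws $\IW_K(K+2+m,\Psi)\otimes\bigotimes_{h=0}^K\IG(2+mb_h/2,\beta_h)$ with free $\Psi\succ0$ and $\beta_h>0$. Over this family,
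\[
\ELBO(\rho)=\sup_Q\bigl[\alpha\,\E_Q\log p(x_1,\ldots,x_n\mid\rho,\theta)-\KL(Q\Vert\Pi_K)\bigr].
\]

\paragraph{Search.}
A path is a sequence of disjoint communities. Given finitely many paths, $\Fam_K$ contains the partitions formed by the first $K$ communities of a path, and $\ELBO_K=\max_{\rho\in\Fam_K}\ELBO(\rho)$. The search visits $K=0,1,\ldots$ until $\ELBO_K<\ELBO_{K-1}$ or the paths are exhausted. It returns the best visited partition, with ties going to the larger $K$, and its variational posterior $\widehat Q$. We say that the search \emph{succeeds} if it returns the true partition and stops at $K_*+1$, or at $K_*$ when no path is longer.

\subsection{Assumptions}

Below, $c_0>0$ is a small constant that depends only on $\kappa$.

\begin{assumption}{(E)}{Exact model}
$\Omega_*=\Omega_{\rho_*}(\theta_*)$, where $\rho_*$ has $K_*\ge1$ communities. The eigenvalues of $\Phi_*$ and the variances $v_h^*$ lie in $[1/\kappa,\kappa]$.
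\end{assumption}

\begin{assumption}{(S)}{Sample size}
$\alpha\in(0,1]$, $m\ge3$ and $K_*^2\log m\le c_0m$.
\end{assumption}

A \emph{refinement} is a partition obtained from $\rho_*$ by splitting one community into two, or by forming one new community from background variables. Its \emph{size} is that of the smaller piece in the first case and that of the new community in the second.

\begin{assumption}{(C)}{Class of possible candidates}
$\Cl$ is a nonrandom class of partitions with at most $K_*+1$ communities, with $\rho_*\in\Cl$ and $\log|\Cl|\le c_0n$. For every $b$, it contains at most $\exp\{c_0(nb^2)^{1/3}\}$ refinements of size $b$.
\end{assumption}

We call a collection of paths \emph{admissible} if $\rho_*\in\Fam_{K_*}$ and $\Fam_K\subset\Cl$ for all $K\le K_*+1$. There are two main examples.
\begin{enumerate}[label=(C\arabic*)]
\item There are $N$ paths, fixed or computed from an independent sample, $\rho_*\in\Fam_{K_*}$, and $\log\{N(K_*+2)\}\le c_0n^{1/3}$. Then $\Cl=\bigcup_{K\le K_*+1}\Fam_K$ satisfies (C) for \emph{every} $p_0$.
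\item $p_0\log(K_*+2)\le(c_0/3)^3n$. Then the class of \emph{all} partitions with at most $K_*+1$ communities satisfies (C), so the paths may depend on the data in any way. Indeed, $|\Cl|\le(K_*+2)^{p_0}$, and there are at most $\binom{p_0}b$ refinements of size $b$, with $\log\binom{p_0}b\le b\log(ep_0/b)\le3(p_0b^2)^{1/3}$.
\end{enumerate}

\subsection{Theoretical guarantees}

Two quantities govern the search. The first is observable. For a set $\V$ of $b\ge2$ variables, define its average variance and its \emph{cohesion} by
\[
\bar s(\V)=\frac1b\sum_{j\in\V}S_{jj},\qquad
\coh(\V)=\frac1{b(b-1)\bar s(\V)}\sum_{j,l\in\V,\ j\ne l}S_{jl}.
\]
For standardized data, the cohesion is the average sample correlation within $\V$. The second quantity is a population curve. Write $\KL(\rho,\theta)$ for the KL divergence from $\mathcal N(0,\Omega_*)$ to $\mathcal N(0,\Omega_\rho(\theta))$, and set
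\begin{gather*}
\pi(\theta)=\frac{K+2}2\log|\Phi|+\frac14\tr\Phi^{-1}+\sum_{h=0}^K\Bigl(2\log v_h+\frac1{2v_h}\Bigr),\qquad
\omega(\rho)=\frac12\sum_{h=0}^K\log(1+b_h),\\
G(\rho)=\inf_\theta\{m\KL(\rho,\theta)+\pi(\theta)\}+\omega(\rho)-\omega(\rho_*),\qquad G_K=\min_{\rho\in\Fam_K}G(\rho).
\end{gather*}
The resolution of our analysis is
\[
\eta=m^{-1/3}+K_*\sqrt{\frac{\log m}m}+\sqrt{\frac{\log|\Cl|}n}.
\]

\begin{theorem}[Selection of the community structure]\label{thm:sel}
For every $\kappa\ge1$ there are $c_0,C_0>0$ with the following property. Under (E) and (C), there is an event $\Ev$ of probability at least $1-20n\exp(-c_0n^{1/3})$ on which the following hold, simultaneously for all $\alpha$ satisfying (S) and all admissible collections of paths.
\begin{enumerate}[label=(\alph*)]
\item $\rho_*$ is the unique maximizer of the ELBO over $\Cl$.
\item The search succeeds if, for every $1\le K\le K_*-1$ and every $\rho\in\Fam_{K-1}$, at least one of the following holds:
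\begin{enumerate}[label=(\roman*),nosep]
\item some path continues $\rho$ with a community of cohesion at least $C_0\eta$;
\item $G(\rho)\ge(1+C_0\eta)G_K$.
\end{enumerate}
In particular, it succeeds if every path begins with the $K_*$ true communities, in any order.
\item If $G_K\ge(1+C_0\eta)G_{K-1}$ for some $1\le K\le K_*-1$, the search returns fewer than $K_*$ communities.
\end{enumerate}
\end{theorem}

Since $\Ev$ depends on neither $\alpha$ nor the paths, both may be computed from the data. In particular, the two-stage version of gg-BFA, which searches along one data-chosen path, succeeds whenever that path is admissible. In fixed dimension, parts (b) and (c) give a criterion that leaves only exact ties undecided.

\begin{corollary}[Fixed dimension]\label{cor:fixed}
Assume (E), let $\Omega_*$ and the paths be fixed with $\rho_*\in\Fam_{K_*}$, and let $\alpha\in(0,1]$ satisfy $\alpha n\to\infty$ in probability. Put $\mu_K=\min_{\rho\in\Fam_K}\inf_\theta\KL(\rho,\theta)$. The probability of success tends to one if $\mu_0>\cdots>\mu_{K_*-1}$, and to zero if $\mu_K>\mu_{K-1}$ for some $1\le K\le K_*-1$.
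\end{corollary}

The second case does occur. Take three independent communities of sizes $2$, $2$ and $3$, with unit variances, within-community correlations $1/2$ and no background. Let one path add them in this order, and let a second path consist of the third community alone. Then $\mu_1\le\log(4/3)<\frac12\log2=\mu_2$, so the search fails although $\rho_*$ is a candidate.

We turn to estimation. Write $\Vert M\Vert_*=\Vert\Omega_*^{-1/2}M\Omega_*^{-1/2}\Vert_F$, and let $d_*$ be $K_*(K_*+1)/2$ plus the number of nonempty true blocks. The \emph{oracle estimator} $\widetilde\Omega$ is the closed-form maximum-likelihood estimator of a block covariance with the true blocks, given in \eqref{eq:oracle}. It satisfies $\E\Vert\widetilde\Omega-\Omega_*\Vert_*^2=2d_*/n$.

\begin{theorem}[Covariance estimation]\label{thm:cov}
In the setting of Theorem~\ref{thm:sel}, suppose that $\Ev$ holds and the search returns $\rho_*$. Let $\Omega=\Omega_{\rho_*}(\theta)$ and $\widehat\Omega=\E_{\widehat Q}\Omega$. There are $c,C>0$ depending only on $\kappa$ such that
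\[
\Vert\widehat\Omega-\widetilde\Omega\Vert_*\le\frac{CK_*^{3/2}}{\alpha n},\qquad
\frac{c\,d_*}{\alpha n}\le\E_{\widehat Q}\Vert\Omega-\widehat\Omega\Vert_*^2\le\frac{C\,d_*}{\alpha n}.
\]
Consequently, along any sequence of problems with fixed $\kappa$ in which these hypotheses hold with probability tending to one, and for every $A_n\to\infty$,
\[
\widehat Q\Bigl(\Vert\Omega-\Omega_*\Vert_*>A_n\sqrt{d_*/(\alpha n)}\Bigr)\to0\quad\text{in probability}.
\]
If also $K_*/(\alpha^2n)\to0$ in probability, then $\Vert\widehat\Omega-\widetilde\Omega\Vert_*=o_P(\sqrt{d_*/n})$ and $\Vert\widehat\Omega-\Omega_*\Vert_*=O_P(\sqrt{d_*/n})$.
\end{theorem}

For fixed $\alpha$, the last condition follows from (S). The learning rate then widens the posterior but costs the point estimate nothing to first order. For fixed $K_*$, the condition is the threshold $\alpha\gg n^{-1/2}$ of \citet{ray2026}. Assumption~(S) is within one logarithm of the requirement that $d_*/(\alpha n)$ be small.

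Our last result shows that, for fixed $K_*$ and $\alpha$, the range of $p_0$ in (C2) has the right order.

\begin{theorem}[Limit for arbitrary data-dependent candidates]\label{thm:low}
Assume (E) with $K_*$, $\kappa$ and $\alpha\in(0,1]$ fixed. There is $C_2$ depending only on $\kappa$ such that, if the true background has at least $C_2n/\alpha$ variables, then with probability tending to one some refinement has a larger ELBO than $\rho_*$. On this event there is a path beginning with the true communities along which the search does not return $\rho_*$.
\end{theorem}

\section{Discussion}\label{sec:disc}

Large communities do not make the forward search of gg-BFA stop early. It can stop too early only if the path that leads at some step ends there or continues with a community of negligible cohesion. Both events are visible during the analysis. The bound behind this, Proposition~\ref{prop:early}, is deterministic, so it also applies to standardized or non-Gaussian data.

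The dimension matters through the way the candidates are chosen. With candidates from an independent sample, $p_0$ plays no role. When $p_0\gg n$ and the candidates come from the same sample, pure noise contains communities that raise the ELBO. Theorem~\ref{thm:low} does not assert that a particular dense-subgraph search finds them, but it gives a reason to split the sample in this regime.

Some limitations remain. Like \citet{fan2026}, we assume that the true partition is proposed and that the ELBO is maximized exactly. Theorems~\ref{thm:sel}--\ref{thm:low} concern Gaussian data on their original scale.

\appendix

\paragraph{Appendix guide.}
Appendix~\ref{app:theory} states four propositions on the ELBO and compares our conditions with the earlier ones. Appendix~\ref{app:proofs} contains all proofs.

\section{Theory for the exploratory step}\label{app:theory}

\subsection{Overview of the argument}

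\citet{fan2026} enclose the ELBO between a R\'enyi curve and a KL curve, and (W) bridges the gap between them. We show instead that, for any data, the ELBO is close to a penalized maximum likelihood. The precision matrices of one model span a space of dimension $O(K^2)$, so the likelihood is close in relative terms to the KL divergence, whatever $p_0$ is. This gives one curve on both sides.

Refinements need a finer argument, because the error $K^2\log m$ of this approximation can exceed their penalty. We compare a refinement with $\rho_*$ using variational distributions that agree on all shared parameters, so that only $O(K)$ parameters contribute to the difference.

\subsection{Setting and notation}

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on $\kappa$, and never on $c_0$, which is chosen last. Under (S) and (C), a small $c_0$ makes $\eta$ small and $m$ large, and it ensures $(K_*+3)^2\le m$. We often use $m\eta^2\ge K_*^2\log m\ge1$.

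\paragraph{Block form.}
We use the canonical form of block matrices \citep{archakov2020}, as do \citet[Appendix~D]{fan2026}. For $h\ge1$, let $P_h$ project onto the vectors supported on $\V_h$ with zero sum, and let $P_0$ project onto the vectors supported on $\V_0$. Let $r_h$ be the rank of $P_h$ and $s_h=\tr(P_hS)/r_h$. Terms with $r_h=0$ are omitted. Let $y_i\in\mathbb R^K$ contain the community averages of $x_i$, and put $T=n^{-1}\sum_iy_iy_i^\top$ and $\Sigma=\Phi+\diag(v_h/b_h)_{h\ge1}$. Then $\Omega_\rho(\theta)=A\Sigma A^\top+\sum_hv_hP_h$. The negative log-likelihood per observation, minus its value at $\Omega_*$, is
\begin{equation}\label{eq:lik}
\ell(\rho,\theta)=\frac12\Bigl\{\log|\Sigma|+\tr(\Sigma^{-1}T)+\sum_{h=0}^Kr_h\Bigl(\log v_h+\frac{s_h}{v_h}\Bigr)\Bigr\}+\text{a term free of }\theta .
\end{equation}
For $\rho=\rho_*$ we write $T_*$ for $T$ and $\Sigma_*$ for $\Sigma$ at $\theta_*$. In this case we define
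\begin{equation}\label{eq:oracle}
\widetilde\Omega=AT_*A^\top+\sum_hs_hP_h ,
\end{equation}
and we note that, for symmetric $N$,
\begin{equation}\label{eq:norm}
\Bigl\Vert ANA^\top+\sum_ha_hP_h\Bigr\Vert_*^2=\Vert\Sigma_*^{-1/2}N\Sigma_*^{-1/2}\Vert_F^2+\sum_hr_h(a_h/v_h^*)^2 .
\end{equation}
Since $nT_*$ is Wishart with $n$ degrees of freedom and $nr_hs_h/v_h^*\sim\chi^2_{nr_h}$, this gives $\E\Vert\widetilde\Omega-\Omega_*\Vert_*^2=2d_*/n$.

\paragraph{Deficits and centres.}
Let $F(\rho,Q)=m\E_Q\ell+\KL(Q\Vert\Pi_K)$ and $\Gamma(\rho)=\inf_QF(\rho,Q)$. The sum $\ELBO(\rho)+\Gamma(\rho)$ does not depend on $\rho$. Each member $Q$ of the variational family is determined by its \emph{centre} $\theta^c=(\Phi^c,v^c)$, defined by $\E_Q\Phi^{-1}=(\Phi^c)^{-1}$ and $\E_Qv_h^{-1}=1/v_h^c$. We write $Q=Q_{\theta^c}$. Its means are
\begin{equation}\label{eq:means}
\E_Q\Phi=\Bigl(1+\frac{K+1}{m+1}\Bigr)\Phi^c,\qquad \E_Qv_h=\Bigl(1+\frac2{2+mb_h}\Bigr)v_h^c .
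\end{equation}
Standard facts about Wishart laws are taken from \citet[Chapter~3]{gupta2000}.

\paragraph{Refinements.}
A refinement of size $b$ divides one true block $\V$, with residual variance $v_*$, into blocks $\U_1$ and $\U_2$, where $\U_1$ is a community of size $b$. We give these two blocks the labels $1$ and $2$ in $P_h,r_h,s_h,v_h$. In the \emph{split case}, $\V$ is a community, and $u$ denotes a unit vector in the span of $1_{\U_1},1_{\U_2}$ orthogonal to $1_\V$. In the \emph{background case}, $u=b^{-1/2}1_{\U_1}$. Let $s_u=u^\top Su$. Let $n\hat s_u$ be the residual sum of squares from the regression of $u^\top x_i$ on the $K_*$ true community averages. Finally, put $t_\rho=2c_0\{n\min(b,n)^2\}^{1/3}$.

\subsection{One curve}

The first result needs no assumption on the data.

\begin{proposition}[The ELBO is a penalized likelihood]\label{prop:sand}
Let $\rho$ have $K$ communities, with $(K+2)^2\le m$. There is an absolute constant $C$ such that, for any data and every $Q=Q_{\theta^c}$,
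\[
\E_Q(m\ell+\pi)-C(K+1)^2\log m\le F(\rho,Q)-\omega(\rho)\le(m\ell+\pi)(\theta^c)+C(K+1)^2\log m .
\]
Hence $|\Gamma(\rho)-\omega(\rho)-\inf_\theta(m\ell+\pi)|\le C(K+1)^2\log m$.
\end{proposition}

Minimizing over each eigenvalue of $\Phi$ and each $v_h$ gives $\pi\ge-C(K+1)^2\log m$. Also $\ell(\rho_*,\theta_*)=0$ and $\pi(\theta_*)\le CK_*^2$. Thus, under (E) and (S),
\begin{equation}\label{eq:basic}
\pi(\theta)\ge-Cm\eta^2\quad(K\le K_*+1),\qquad\Gamma(\rho_*)\le\omega(\rho_*)+Cm\eta^2 .
\end{equation}

\begin{proposition}[One curve]\label{prop:curve}
Assume (E), (S) and (C). There is $C_1$ depending only on $\kappa$ such that, on the event $\Ev$ of Lemma~\ref{lem:event}, every $\rho\in\Cl$ that is neither $\rho_*$ nor a refinement satisfies
\[
G(\rho)\ge cm,\qquad|\Gamma(\rho)-\omega(\rho_*)-G(\rho)|\le C_1\eta\,G(\rho).
\]
\end{proposition}

\subsection{Stopping guarantees}

A cohesive community raises the ELBO, whether or not the communities chosen before it are correct.

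\begin{proposition}[Not too early]\label{prop:early}
Let $\rho'$ have $K$ communities, with $(K+2)^2\le m$, and arise from $\rho$ by forming a community $\V$ of size $b$ from its background. Suppose that $\bar s\in[1/a,a]$ on every community of $\rho'$ and that $\coh(\V)\ge\xi$ for some $\xi\in(0,1/2]$. Then, with $x=(b-1)\xi$ and $C$ depending only on $a$,
\[
\ELBO(\rho')-\ELBO(\rho)\ge\frac m2\Bigl\{x-\log(1+x)+\frac{(b-1)\xi^2}2\Bigr\}-\frac12\log(1+b)-C\Bigl(K^2\log m+\frac1\xi\Bigr).
\]
\end{proposition}

\begin{proposition}[Not too late]\label{prop:late}
Assume (E), (S) and (C). On $\Ev$, every refinement $\rho\in\Cl$ satisfies $\Gamma(\rho)>\Gamma(\rho_*)$.
\end{proposition}

Proposition~\ref{prop:late} builds on the observation of \citet{fan2026} that the inverse-Wishart prior charges a superfluous community at least order $n^{1/3}$, an effect familiar from non-local priors \citep{johnson2010}. We use a charge of order $\min\{(mb^2)^{1/3},m\}$, which grows with the size $b$. This is what pays for the number of refinements allowed by (C).

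\subsection{Relation to Assumption (W)}

Let $\mu^{\mathrm R}_K\le\mu_K$ be the smallest R\'enyi divergence of order $1-\alpha$ from the truth to a candidate with $K$ communities. Assumption~(W) is $\mu^{\mathrm R}_{K-1}>\mu_K$ for $1\le K\le K_*-1$. It therefore implies the first case of Corollary~\ref{cor:fixed}.

In growing dimension, \citet[Appendix~D]{fan2026} fix $K_*$, $\theta_*$ and $\alpha$, bound the number of candidates, and take $\log p_0=o(n^{1/3})$. They assume $\mu^{\mathrm R}_{K-1}\ge(1+\varpi)k_K$ for a constant $\varpi>0$, where $k_K=\KL(\rho_K,\theta_K)$, $\rho_K\in\Fam_K$, and $\theta_K$ lies in a fixed compact set. Then $G_{K-1}\ge(1+\varpi)mk_K-o(m)$ and $G_K\le mk_K+o(m)$. Moreover, $k_K\ge c$ by Lemma~\ref{lem:sep}, and $\eta\to0$. Condition (b)(ii) thus holds for large $n$, so Theorems~\ref{thm:sel} and~\ref{thm:cov} cover that setting too.

\section{Proofs}\label{app:proofs}

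\subsection{Lemmas on the variational family}

\begin{lemma}[Divergence from the prior]\label{lem:kl}
Let $(K+2)^2\le m$ and $Q=Q_{\theta^c}$. Then
\[
\KL(Q\Vert\Pi_K)=\pi(\theta^c)+\gamma_K+\sum_{h=0}^Kg(mb_h),
\]
where $g(z)=\frac12\log(1+z)+O(1)$, $\gamma_0=0$, and $\gamma_K-\gamma_{K-1}=\frac K2\log(Km)+O(K)$. The number $\gamma_K$ depends only on $K$ and $m$, and the implied constants are absolute. Moreover, $\E_Q\pi-\pi(\theta^c)$ does not depend on $\theta^c$ and is at most $3(K+1)$.
\end{lemma}

\begin{proof}
In this proof $\Gamma(\cdot)$ and $\psi$ are the gamma and digamma functions. The formulas for the divergence between gamma laws and between Wishart laws give the identity, with $\nu=2+z/2$, $z_i=(m+i+2)/2$ and
\begin{align*}
g(z)&=(\nu-2)\psi(\nu)-\log\Gamma(\nu)+2\log(2\nu)-\nu,\\
\gamma_K&=\frac{K(K+2)}2\log(4z_K)-Kz_K+\sum_{i=1}^K\Bigl\{\log\Gamma\Bigl(\frac{i+2}2\Bigr)-\log\Gamma(z_i)+\frac m2\psi(z_i)\Bigr\}.
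\end{align*}
For $z\ge1$ we have $\log\Gamma(z)=(z-\frac12)\log z-z+O(1)$ and $\psi(z)=\log z+O(1/z)$. This gives the estimate of $g$. It also shows that the summand with $i=K$ is $\frac K2\log K-\frac{K+1}2\log m+\frac m2+O(K)$. Since $K^2\le m$, the first two terms of $\gamma_K$ equal $\frac{K(K+2)}2\{\log(2m)-1\}-\frac{Km}2+O(K)$. Their increment from $K-1$ to $K$ is therefore $\frac{2K+1}2\log m-\frac m2+O(K)$. Adding the two estimates gives $\gamma_K-\gamma_{K-1}$.

By scale equivariance, the two differences below do not depend on $\theta^c$. Jensen's inequality and \eqref{eq:means} bound them:
\begin{equation}\label{eq:logs}
\E_Q\log|\Phi|-\log|\Phi^c|\le\frac{K(K+1)}m,\qquad\E_Q\log v_h-\log v_h^c\le\frac2{2+mb_h}.
\end{equation}
The remaining terms of $\pi$ are linear in $\Phi^{-1}$ and $1/v_h$, which proves the last claim.
\end{proof}

We use Lemma~1 of \citet{laurent2000}. For independent standard normal $Y_j$ and $a_j\ge0$, the sum $\sum_ja_j(Y_j^2-1)$ exceeds $2\Vert a\Vert_2\sqrt t+2\Vert a\Vert_\infty t$ in absolute value with probability at most $2e^{-t}$. In particular,
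\begin{equation}\label{eq:chi}
P\bigl(|\chi^2_\nu/\nu-1|>2\sqrt{t/\nu}+2t/\nu\bigr)\le2e^{-t}.
\end{equation}
This is a Chernoff bound for the gamma law and holds for all real $\nu>0$. We also use the standard net bounds \citep[Sections~4.2 and~4.4]{vershynin2018}. The unit sphere of $\mathbb R^d$ has a subset of at most $9^d$ points on which every linear or quadratic form attains at least half of its largest absolute value.

\begin{lemma}[Concentration around the centre]\label{lem:mom}
Let $K\ge1$, let $m\ge(K+2)^2$ exceed an absolute constant, and let $Q=Q_{\theta^c}$. Put
\[
X=(\Phi^c)^{1/2}\Phi^{-1}(\Phi^c)^{1/2},\quad\delta=\Vert X^{-1}-I\Vert_\op+\max_{1\le h\le K}|v_h/v_h^c-1|,\quad R=1+\delta+\Vert X\Vert_\op .
\]
Then $\E_Q\delta^{10}\le C(K/m)^5$, $\E_QR^{10}\le C$, and $\E_Q(R^5\delta^2)\le CK/m$.
\end{lemma}

\begin{proof}
With $\nu=m+K+2$, the matrix $\nu X$ is Wishart with $\nu$ degrees of freedom and scale $I$. Hence $\nu w^\top Xw\sim\chi^2_\nu$ for every unit vector $w$. By \eqref{eq:chi} and a net, $\E\Vert X-I\Vert_\op^{20}\le C(K/m)^{10}$ and $Q(\Vert X-I\Vert_\op>1/2)\le2e^{-cm}$.

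Each diagonal entry of $X^{-1}$ has the law of $\nu/\chi^2_{m+3}$, so $\E(\tr X^{-1})^{40}\le CK^{40}$. By the Cauchy--Schwarz inequality, $\E\Vert X^{-1}\Vert_\op^{20}\le2^{20}+CK^{20}e^{-cm/2}\le C$. Since $X^{-1}-I=X^{-1}(I-X)$, we get $\E\Vert X^{-1}-I\Vert_\op^{10}\le C(K/m)^5$.

The scalar form of this argument gives $\E|v_h/v_h^c-1|^{10}\le Cm^{-5}$. Summing over $h$ proves the first claim. The second follows, and the third follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lemmas on the model and the data}

Let $\Omega=\Omega_\rho(\theta)$, $k=\KL(\rho,\theta)$ and $B=\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2}-I$. Then $2k=\sum_j\{\beta_j-\log(1+\beta_j)\}$, where the $\beta_j>-1$ are the eigenvalues of $B$. Each summand is at least $\min(\beta_j^2,|\beta_j|)/4$, and also at least $|\log(1+\beta_j)|-1$. Hence
\begin{equation}\label{eq:B}
\Vert B\Vert_F\le\sqrt{8k}+8k,\qquad e^{-2k-1}\Omega_*\preceq\Omega\preceq e^{2k+1}\Omega_* .
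\end{equation}
The first bound is from \citet[Appendix~D]{fan2026}. For $k$ below an absolute constant, it implies
\begin{equation}\label{eq:close}
(1-C\sqrt k)\,\Omega_*\preceq\Omega\preceq(1+C\sqrt k)\,\Omega_* .
\end{equation}
Part (a) of the next lemma is a quantitative form of their representation lemma.

\begin{lemma}[Separation]\label{lem:sep}
Assume (E), let $\rho$ have at most $K_*+1$ communities, and let $k=\KL(\rho,\theta)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\rho$ is neither $\rho_*$ nor a refinement, then $k\ge c$.
\item $\omega(\rho_*)-\omega(\rho)\le CK_*\{\log(K_*+1)+k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $k$ is small. The diagonal of $\Omega_*$ is bounded by $2\kappa$, so by \eqref{eq:close} every entry of $\Omega-\Omega_*$ is at most $C\sqrt k$ in absolute value. Let $j\ne l$ belong to a true community $\V_h^*$. We exclude three configurations.
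\begin{itemize}[nosep]
\item If $j$ is in the background of $\rho$, then $\Omega_{jl}=0$, whereas the true value is at least $1/\kappa$.
\item If $j$ shares a community of $\rho$ with some $j'\in\V_0^*$, then $\Omega_{jl}-\Omega_{j'l}=0$, whereas the true value is at least $1/\kappa$.
\item If $j$ shares a community of $\rho$ with some $j'\in\V_{h'}^*$, $h'\notin\{0,h\}$, take $l'\in\V_{h'}^*\setminus\{j'\}$. Then $(e_j-e_{j'})^\top\Omega(e_l-e_{l'})=0$, whereas the true value is $(e_h-e_{h'})^\top\Phi_*(e_h-e_{h'})\ge2/\kappa$.
\end{itemize}
For $k<c$ none of these can occur. Every true community is then a union of communities of $\rho$, and the other communities of $\rho$ lie in $\V_0^*$. Thus $\rho$ is $\rho_*$ or a refinement.

(b) Suppose that a block $\V_a$ of $\rho$ contains sets $J$ and $J'$ of $q\ge1$ variables each, taken from two different true blocks. Let $j\in J$ and $j'\in J'$. The unit vectors $(1_J-1_{J'})/\sqrt{2q}$ and $(e_j-e_{j'})/\sqrt2$ both have variance $v_a$ under $\Omega$. Under $\Omega_*$, the first has variance at least $q/(2\kappa)$ and the second at most $2\kappa$. By \eqref{eq:B}, $q\le q_0:=4\kappa^2e^{4k+2}$.

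Assign each true block $\V_h^*$, of size $b_h^*$, to a block of $\rho$ that contains at least $b_h^*/(K_*+2)$ of its variables. Among the true blocks assigned to $\V_a$, all but at most one satisfy $b_h^*\le(K_*+2)q_0$. The remaining one satisfies $b_h^*\le(K_*+2)b_a$. Therefore $2\omega(\rho_*)\le2\omega(\rho)+(K_*+1)\log\{(K_*+2)(1+q_0)\}$.
\end{proof}

\begin{lemma}[The event $\Ev$]\label{lem:event}
Assume (E) and (C), and that some $\alpha$ satisfies (S). Put $\varepsilon=n^{-1/3}+K_*n^{-1/2}+(\log|\Cl|/n)^{1/2}$, so that $\varepsilon\le\eta$ for every such $\alpha$. The following hold on an event $\Ev$ of probability at least $1-20n\exp(-c_0n^{1/3})$.
\begin{enumerate}[label=(\roman*),nosep]
\item $|\ell(\rho,\theta)-k|\le C\varepsilon(\sqrt k+k)$ for all $\rho\in\Cl$ and all $\theta$, where $k=\KL(\rho,\theta)$.
\item $\Vert T_*-\Sigma_*\Vert_\op\le C\varepsilon$, and $|\bar s(\V)-\E\bar s(\V)|\le C\varepsilon$ for every nonempty block $\V$ of every $\rho\in\Cl$.
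\item For every refinement $\rho\in\Cl$,
\[
r_1(s_1-v_*)^2+r_2(s_2-v_*)^2+(\hat s_u-v_*)^2+(s_u-\hat s_u)\le C(K_*+t_\rho)/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\Omega_*^{-1/2}S\Omega_*^{-1/2}-I$. For a fixed symmetric $B$, apply the Laurent--Massart inequality to its positive and negative parts. With probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:quad}
|\tr(BZ)|\le4\Vert B\Vert_F(\sqrt{t/n}+t/n).
\end{equation}

For (i), we have $\ell-k=\frac12\tr(BZ)$ with $B$ as in \eqref{eq:B}. The matrix $\Omega_\rho(\theta)^{-1}$ has the form $ANA^\top+\sum_ha_hP_h$. Hence, for fixed $\rho$, all these $B$ lie in a linear space of dimension at most $CK_*^2$. Apply \eqref{eq:quad} on a net of its unit sphere, for every $\rho\in\Cl$, with $t=n^{1/3}+\log|\Cl|+CK_*^2\le Cn\varepsilon^2$. Together with \eqref{eq:B}, this gives (i) outside an event of probability $e^{-n^{1/3}}$.

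With the same $t$, the first part of (ii) follows from \eqref{eq:chi} and a net in $\mathbb R^{K_*}$. The second part follows from \eqref{eq:quad} with $B=|\V|^{-1}\Omega_*^{1/2}\diag(1_\V)\Omega_*^{1/2}$, for which $\Vert B\Vert_F\le\tr B\le2\kappa$. Each part fails with probability at most $e^{-n^{1/3}}$.

For (iii), under the truth the coordinates of $x_i$ along $u$ and in the ranges of $P_1$ and $P_2$ are independent $\mathcal N(0,v_*)$. They are also independent of the true community averages. Hence
\[
nr_js_j/v_*\sim\chi^2_{nr_j}\ (j=1,2),\qquad ns_u/v_*\sim\chi^2_n,\qquad n(s_u-\hat s_u)/v_*\sim\chi^2_{K_*}.
\]
Since $K_*+t_\rho\le n$, \eqref{eq:chi} gives (iii) for one $\rho$ with probability at least $1-8e^{-t_\rho}$. By (C), summing separately over each size $b\le n$ and over all sizes $b>n$,
\[
\sum_\rho e^{-t_\rho}\le\sum_{b\le n}e^{-c_0(nb^2)^{1/3}}+e^{-c_0n}\le(n+1)e^{-c_0n^{1/3}}.
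\]
Adding the failure probabilities completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sand}}

\begin{proof}
Lemma~\ref{lem:kl} gives $F(\rho,Q)=m\E_Q\ell+\pi(\theta^c)+\omega(\rho)+O\{(K+1)^2\log m\}$. Its last claim then gives the lower bound.

For the upper bound, we use the identities
\begin{align*}
\log|\Omega_\rho(\theta)|&=\log|\Phi|+\sum_hb_h\log v_h+\log|\Phi^{-1}+A^\top D^{-1}A|,\\
x^\top\Omega_\rho(\theta)^{-1}x&=\min_f\{f^\top\Phi^{-1}f+(x-Af)^\top D^{-1}(x-Af)\}.
\end{align*}
They show that $2\ell-\log|\Phi|-\sum_hb_h\log v_h$ is a concave function of $(\Phi^{-1},1/v_0,\ldots,1/v_K)$. By Jensen's inequality, its mean under $Q$ is at most its value at $\theta^c$. With \eqref{eq:logs}, this gives $m\E_Q\ell\le m\ell(\rho,\theta^c)+(K+1)(K+2)/2$.

The last claim follows by taking infima, since every $\theta$ is a centre.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}

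\begin{proof}
Fix $\theta$, and let $k=\KL(\rho,\theta)$ and $G(\rho,\theta)=mk+\pi(\theta)+\omega(\rho)-\omega(\rho_*)$. By Lemma~\ref{lem:sep} and \eqref{eq:basic}, we have $k\ge c$ and
\[
G(\rho,\theta)\ge mk-Cm\eta^2-CK_*k\ge mk/2 .
\]
Hence $G(\rho)\ge cm$. By Lemma~\ref{lem:event}(i), $m|\ell-k|\le C\eta mk\le2C\eta\,G(\rho,\theta)$. Taking infima over $\theta$ shows that $\inf_\theta(m\ell+\pi)+\omega(\rho)-\omega(\rho_*)$ lies between $(1-2C\eta)G(\rho)$ and $(1+2C\eta)G(\rho)$. The error in Proposition~\ref{prop:sand} is at most $Cm\eta^2\le C\eta\,G(\rho)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:early}}

\begin{proof}
We first restrict the infimum of $m\ell+\pi$ for $\rho$. The function
\[
v\mapsto\frac{mr_h}2\Bigl(\log v+\frac{s_h}v\Bigr)+2\log v+\frac1{2v}
\]
is minimized at $v_h^\circ=(mr_hs_h+1)/(mr_h+4)$. For $h\ge1$ we have $b_hT_{hh}+r_hs_h=b_h\bar s(\V_h)$, so $T_{hh}\le a$ and $v_h^\circ\le2a$. Suppose that $m\ell+\pi$ is no larger at $\theta$ than at $(I,v^\circ)$. By \eqref{eq:lik} and $\Sigma\succeq\Phi$, we then have $\frac{m+K+1}2\log|\Phi|\le CKm$. So we may restrict the infimum to $\log|\Phi|\le CK$.

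Write $\bar s=\bar s(\V)$. Extend such a $\theta$ to a parameter $\theta'$ of $\rho'$, with factor covariance $\diag(\Phi,\bar s\xi)$ and residual variance $\bar s(1-\xi)$ on $\V$. In both models $x_\V$ is independent of the other variables, whose law is unchanged. Under $\theta$, the contribution of $x_\V$ to $\log|\Omega|+\tr(\Omega^{-1}S)$ is $b(\log v_0+\bar s/v_0)\ge b(\log\bar s+1)$. Under $\theta'$ it is
\[
b\log\bar s+\log(1+x)+(b-1)\log(1-\xi)+\frac{1+(b-1)\coh(\V)}{1+(b-1)\xi}+(b-1)\frac{1-\coh(\V)}{1-\xi}.
\]
The sum of the last two terms decreases in $\coh(\V)$ and equals $b$ at $\coh(\V)=\xi$. Since $-\log(1-\xi)\ge\xi+\xi^2/2$, we obtain
\[
2\{\ell(\rho,\theta)-\ell(\rho',\theta')\}\ge x-\log(1+x)+(b-1)\xi^2/2 .
\]
Moreover, $\pi(\theta')-\pi(\theta)\le\frac12\log|\Phi|+C(K+1/\xi)\le C'(K+1/\xi)$ and $\omega(\rho')-\omega(\rho)\le\frac12\log(1+b)$. Proposition~\ref{prop:sand} completes the proof.
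\end{proof}

\subsection{Proof of Proposition~\ref{prop:late}}

We first locate the centre of a competitive variational posterior.

\begin{lemma}[Localization]\label{lem:loc}
Assume (E), (S) and (C), and work on $\Ev$. Let $\rho\in\Cl$ be $\rho_*$ or a refinement, with $\Gamma(\rho)\le\Gamma(\rho_*)$. Let $J$ index the communities that $\rho$ shares with $\rho_*$. Then $\Gamma(\rho)$ is attained, and the centre of any minimizer $Q$ satisfies
\[
\Vert\Phi^c_{JJ}-(\Phi_*)_{JJ}\Vert_\op+\max_{h\in J}|v_h^c-v_h^*|\le C\eta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:event}(i), $\ell\ge\KL(\rho,\theta)/2-C\eta^2$. Up to a constant, $F(\rho,Q_{\theta^c})$ equals $m\E\ell+\pi(\theta^c)$. The first term is bounded below. It is lower semicontinuous in $\theta^c$ by Fatou's lemma, because $Q_{\theta^c}$ is a rescaling of one fixed law. The function $\pi$ has compact sublevel sets, so a minimizer $Q$ exists.

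Since $\omega(\rho)\ge\omega(\rho_*)$, Proposition~\ref{prop:sand} and \eqref{eq:basic} give $\E_Q\ell\le C\eta^2$, and hence $\E_Q\KL(\rho,\theta)\le C\eta^2$. By Markov's inequality and Lemma~\ref{lem:mom}, some $\theta$ has both $\KL(\rho,\theta)\le C\eta^2$ and $\delta\le C\eta$. Apply \eqref{eq:close} to the ranges of the $P_h$ and to the community averages, for $h\in J$. This shows that $v_h$ and $\Sigma_{JJ}$, and hence $\Phi_{JJ}$, are within $C\eta$ of their true values. The bound $\delta\le C\eta$ transfers this to $\theta^c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Let $K=K_*+1$. Suppose that $\Gamma(\rho)\le\Gamma(\rho_*)$, and take $Q=Q_{\theta^c}$ and $J$ from Lemma~\ref{lem:loc}. Let $\lambda=\lambda_{\min}(\Phi^c)$. We construct $Q'=Q_{\theta'}$ with $F(\rho_*,Q')<F(\rho,Q)$, which is a contradiction.

\emph{Step 1: construction.}
Let $v'_h=v_h^c$ on every block other than $\V$, give $\V$ the variance $v_*$, and let
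\[
\Phi'_{JJ}=\frac{m+K+2}{m+K+1}\,\Phi^c_{JJ}.
\]
Under both $Q$ and $Q'$, the matrix $\Phi_{JJ}$ then has the law $\IW_{|J|}\{|J|+2+m,(m+K+2)\Phi^c_{JJ}\}$. Thus the parameters that govern the variables outside $\V$ have the same joint law under $Q$ and $Q'$. In the background case, this determines $\theta'$.

In the split case, list $\V$ last and let $z_i$ be the average of $x_i$ over $\V$. Let $\hat\beta$ and $n\hat\sigma$ be the coefficient and the residual sum of squares from the regression of $z_i$ on the averages $y_{iJ}$. With $\Sigma'_{JJ}=\Phi'_{JJ}+\diag(v'_h/b_h)_{h\in J}$, put
\[
\Sigma'=\begin{pmatrix}\Sigma'_{JJ}&\Sigma'_{JJ}\hat\beta\\ \hat\beta^\top\Sigma'_{JJ}&\hat\sigma+\hat\beta^\top\Sigma'_{JJ}\hat\beta\end{pmatrix},\qquad\Phi'=\Sigma'-\diag(v'_h/b^*_h)_{h\ge1}.
\]
The same formula with $(T_*)_{JJ}$ in place of $\Sigma'_{JJ}$ gives $T_*$. By Lemmas~\ref{lem:event}(ii) and~\ref{lem:loc}, $\Vert\hat\beta\Vert\le C$ and $\Vert\Sigma'-T_*\Vert_\op\le C\eta$. In both cases, therefore, the eigenvalues of $\Phi'$ and of $\Phi^c_{JJ}$ lie in $[c,C]$.

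\emph{Step 2: the prior terms.}
Let $q=|J|\in\{K-2,K-1\}$, and let $\lambda_1\ge\cdots\ge\lambda_K=\lambda$ be the eigenvalues of $\Phi^c$. By Cauchy interlacing, the $i$th largest eigenvalue of $\Phi^c_{JJ}$ lies in $[\lambda_{i+K-q},\lambda_i]$. Hence
\[
\sum_{i\le q}\log\lambda_i\ge\log|\Phi^c_{JJ}|,\qquad\sum_{i\le q}\lambda_i^{-1}\ge\tr(\Phi^c_{JJ})^{-1}-C .
\]
Interlacing for $\Phi'$ gives $\log|\Phi'|\le\log|\Phi^c_{JJ}|+C$ and $\tr(\Phi')^{-1}\le\tr(\Phi^c_{JJ})^{-1}+C$. The terms of $\pi$ for the shared variances cancel, $2\log v+1/(2v)$ is bounded below, and $\log|\Phi^c_{JJ}|\ge-CK$. Therefore
\[
\pi(\theta^c)-\pi(\theta')\ge\sum_{i>q}\Bigl(\frac{K+2}2\log\lambda_i+\frac1{4\lambda_i}\Bigr)-CK\ge\frac1{8\lambda}-K\log K-CK .
\]
For the last inequality, the sum has at most two terms, and $\frac{K+2}2\log z+\frac1{8z}\ge-\frac{K+2}2\log(4K+8)$ for all $z>0$.

We now apply Lemma~\ref{lem:kl}. We have $(1+m|\U_1|)(1+m|\U_2|)\ge1+m|\V|$. Since $K^2\le m$, we also have $\frac K2\log(Km)-K\log K\ge\frac K4\log m$. Thus
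\begin{equation}\label{eq:prior}
\KL(Q\Vert\Pi_K)-\KL(Q'\Vert\Pi_{K-1})\ge\frac1{8\lambda}+\frac K4\log m-CK .
\end{equation}

\emph{Step 3: the likelihood terms.}
In both models and under the truth, factor the density of an observation $x$ into three parts:
\begin{enumerate}[label=(\arabic*),nosep]
\item the variables outside $\V$;
\item in the split case, the average $z$, given (1);
\item the coordinates $u^\top x$, $P_1x$ and $P_2x$, given (1) and (2).
\end{enumerate}
Write $2\ell=\ell_1+\ell_2+\ell_3$ accordingly, with each part measured relative to the truth. By Step~1, $\E_Q\ell_1=\E_{Q'}\ell_1$.

Let $\Delta(s,v)=s/v-1-\log(s/v)$. Then $0\le\Delta(s,v)\le(s-v)^2/(sv)$. For $s\in[1/(2\kappa),2\kappa]$ and all $v>0$, we also have $\Delta(s,v)\ge c\min\{(s-v)^2,1\}$.

In both models, the law in part (2) has the form $\mathcal N(\beta^\top y_J,\sigma)$. Up to a common constant,
\[
\ell_2=\Delta(\hat\sigma,\sigma)+(\beta-\hat\beta)^\top(T_*)_{JJ}(\beta-\hat\beta)/\sigma\ge0 .
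\]
For $\rho_*$, the last column of $\Sigma^{-1}$ is $(-\beta,1)/\sigma$, and that of $(\Sigma')^{-1}$ is $(-\hat\beta,1)/\hat\sigma$. Take $\delta$ and $R$ from Lemma~\ref{lem:mom} for $Q'$. Then $\Vert\Sigma-\Sigma'\Vert_\op\le C\delta$, and $\Vert\Sigma^{-1}\Vert_\op$, $\sigma$ and $1/\sigma$ are at most $CR$. The two columns thus differ by at most $CR\delta$, which gives $|\sigma-\hat\sigma|+\Vert\beta-\hat\beta\Vert\le CR^2\delta$. Hence
\begin{equation}\label{eq:l2}
\E_Q\ell_2-\E_{Q'}\ell_2\ge-C\,\E_{Q'}(R^5\delta^2)\ge-CK/m .
\end{equation}

For $\rho_*$, the coordinates in part (3) are independent with a common variance whose centre is $v_*$. By \eqref{eq:logs}, $\E_{Q'}\ell_3\le2/m$.

For $\rho$, the projections $P_1x$ and $P_2x$ are independent of the rest. The conditional mean of $u^\top x$ is linear in the true community averages, and its conditional variance is $\sigma_u=1/\{u^\top\Omega_\rho(\theta)^{-1}u\}$. By the definition of $\hat s_u$,
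\[
\ell_3\ge\sum_{j=1}^2r_j\{\Delta(s_j,v_j)-\Delta(s_j,v_*)\}+\Delta(\hat s_u,\sigma_u)-\Delta(\hat s_u,v_*)-\frac{s_u-\hat s_u}{v_*}.
\]
By Lemma~\ref{lem:event}(iii), the subtracted terms add up to at most $C(K+t_\rho)/n$.

Let $\phi=\lambda_{\min}(\Phi)$, so that $\Omega_\rho(\theta)\succeq\phi AA^\top+D$. If $\U_j$ is a community, then $1_{\U_j}$ is an eigenvector of the right-hand side, with eigenvalue $v_j+|\U_j|\phi$. The vector $u$ lies in the span of these eigenvectors. Hence $\sigma_u\ge v_j+b\phi$ for some $j\in\{1,2\}$ with $r_j\ge1$. For this $j$,
\[
b\phi\le|\sigma_u-\hat s_u|+|\hat s_u-s_j|+|s_j-v_j| .
\]
The lower bound on $\Delta$ and Lemma~\ref{lem:event}(iii) now give $\ell_3\ge c\min\{(b\phi)^2,1\}-C(K+t_\rho)/n$. By Lemma~\ref{lem:mom}, $Q(\phi\ge\lambda/2)\ge1/2$. Thus
\begin{equation}\label{eq:l3}
\E_Q\ell_3-\E_{Q'}\ell_3\ge c\min\{(b\lambda)^2,1\}-C(K+t_\rho)/n-2/m .
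\end{equation}

\emph{Step 4: conclusion.}
Combining \eqref{eq:prior}--\eqref{eq:l3},
\[
F(\rho,Q)-F(\rho_*,Q')\ge\Bigl[cm\min\{(b\lambda)^2,1\}+\frac1{8\lambda}-C\alpha t_\rho\Bigr]+\Bigl[\frac K4\log m-CK\Bigr].
\]
For every $\lambda>0$, the first two terms add up to at least $c\min\{(mb^2)^{1/3},m\}$. Since $\alpha\le1$, we have $\alpha t_\rho\le2c_0\min\{(mb^2)^{1/3},m\}$. Both brackets are therefore positive when $c_0$ is small.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sel} and Corollary~\ref{cor:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
If no $\alpha$ satisfies (S), there is nothing to prove. Otherwise, work on the event of Lemma~\ref{lem:event}.

\emph{Part (a).} Proposition~\ref{prop:late} covers refinements. For any other $\rho\ne\rho_*$, Proposition~\ref{prop:curve} and \eqref{eq:basic} give $\Gamma(\rho)-\Gamma(\rho_*)\ge cm-Cm\eta^2>0$.

\emph{Part (b).} We take $C_0\ge\max(1,5C_1)$ large, and then $c_0$ so small that $C_0\eta\le1/2$. Let $1\le K\le K_*-1$ and $\rho\in\Fam_{K-1}$.

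In case (i), apply Proposition~\ref{prop:early} with $\xi=C_0\eta$ and $a=3\kappa$, as Lemma~\ref{lem:event}(ii) permits. We have $1/\eta\le m\eta^2$ and $\frac12\log(1+b)\le(b-1)m\eta^2$. So the ELBO increases by at least $(C_0^2/4-C)(b-1)m\eta^2>0$.

In case (ii), Proposition~\ref{prop:curve} gives
\[
\Gamma(\rho)-\omega(\rho_*)\ge(1-C_1\eta)(1+C_0\eta)G_K>(1+C_1\eta)G_K\ge\min_{\rho'\in\Fam_K}\Gamma(\rho')-\omega(\rho_*).
\]
In both cases $\ELBO_K>\ELBO(\rho)$. Hence $\ELBO_0<\cdots<\ELBO_{K_*-1}$. By (a), $\ELBO_{K_*}$ is attained only at $\rho_*$. It exceeds $\ELBO_{K_*-1}$, and it exceeds $\ELBO_{K_*+1}$ when that is defined. So the search succeeds.

The cohesion of a true community of size $b$ is $\{b(T_*)_{hh}-\bar s\}/\{(b-1)\bar s\}$. By Lemma~\ref{lem:event}(ii), it is within $C\eta$ of $(\Phi_*)_{hh}/\{(\Phi_*)_{hh}+v_h^*\}\ge1/(2\kappa^2)$. It therefore exceeds $C_0\eta$ for small $c_0$, which proves the last statement of (b).

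\emph{Part (c).} The display in case (ii), with $K$ and $K-1$ exchanged, gives $\ELBO_K<\ELBO_{K-1}$. The search thus stops no later than $K<K_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Use the class (C1), for which $\eta\to0$ as $m\to\infty$. For a fixed partition, $\pi$ is finite, bounded below and free of $m$, so $G_K/m\to\mu_K$. For $K<K_*$ the limit is positive by Lemma~\ref{lem:sep}. The two claims follow from Theorem~\ref{thm:sel}(b)(ii) and (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

\begin{proof}
Write $K=K_*$, $\widehat Q=Q_{\theta^c}$ and $\E=\E_{\widehat Q}$. By Lemma~\ref{lem:loc}, the eigenvalues of $\Phi^c$ and the numbers $v_1^c,\ldots,v_K^c$ lie in $[c,C]$. Let $H=\Sigma^{-1}(\Sigma-T_*)\Sigma^{-1}$.

\emph{Stationarity.}
By Lemma~\ref{lem:kl}, $\widehat Q$ minimizes $\E_Q(m\ell+\pi)$. The variational family is invariant under $\Phi\mapsto(I+tM)\Phi(I+tM)^\top$, for any matrix $M$ and small $t$. It is also invariant under $v_h\mapsto e^tv_h$. We differentiate at $t=0$, using \eqref{eq:lik}. Near $t=0$ the derivatives are dominated by a multiple of $R^3+1/v_h$, so differentiation and expectation commute. We obtain
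\begin{gather}
m\,\E(\Phi H)=\tfrac12(\Phi^c)^{-1}-(K+2)I,\label{eq:st1}\\
m\,\E(v_hH_{hh})/b_h+mr_h(1-s_h/v_h^c)=1/v_h^c-4\qquad(h\ge1).\label{eq:st2}
\end{gather}
For $h=0$, \eqref{eq:st2} holds without its first term.

\emph{The posterior mean.}
Let $f(\theta)$ be either $\Phi H$ or $v_hH_{hh}$ with $h\ge1$. Along the segment from $\theta^c$ to $\theta$, the matrices $\Phi$ and $\Sigma$ and the variance $v_h$ are affine, with increments at most $C\delta$. Along the same segment, $\Vert\Phi\Vert_\op$, $v_h$ and $\Vert\Sigma^{-1}\Vert_\op$ are at most $CR$. The first two derivatives of $H$ along the segment therefore have operator norms at most $CR^3\delta$ and $CR^4\delta^2$. So the remainder in the first-order Taylor expansion of $f$ at $\theta^c$ is at most $CR^5\delta^2$.

The linear term of this expansion has mean at most $CK/m$ by \eqref{eq:means}. With Lemma~\ref{lem:mom}, we conclude that
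\[
\Vert\E f-f(\theta^c)\Vert_\op\le CK/m .
\]
Equation~\eqref{eq:st1} now gives $\Vert H(\theta^c)\Vert_\op\le CK/m$. Hence $\Vert\Sigma(\theta^c)-T_*\Vert_\op\le CK/m$ and $|\E(v_hH_{hh})|\le CK/m$. Equation~\eqref{eq:st2} then gives $r_h|v_h^c-s_h|\le CK/m$ for $h\ge1$. For a nonempty background, it gives $v_0^c=(mr_0s_0+1)/(mr_0+4)$. Since $s_0\le C$ by Lemma~\ref{lem:event}(ii), the same bound holds for $h=0$. By \eqref{eq:means},
\[
\Vert\E\Sigma-T_*\Vert_\op\le CK/m,\qquad r_h|\E v_h-s_h|\le CK/m .
\]
By \eqref{eq:norm}, $\Vert\widehat\Omega-\widetilde\Omega\Vert_*^2\le CK^3/m^2$.

\emph{The posterior spread.}
With $\bar\Phi=\E\Phi$, the inverse-Wishart and inverse-gamma variances are
\[
\Var\Phi_{ij}=\frac{(m+3)\bar\Phi_{ij}^2+(m+1)\bar\Phi_{ii}\bar\Phi_{jj}}{(m+2)(m-1)}\in\Bigl[\frac cm,\frac Cm\Bigr],\qquad\Var v_h=\frac{2(\E v_h)^2}{mb_h}\quad(b_h\ge1).
\]
The components of $\widehat Q$ are independent, and the eigenvalues of $\Sigma_*$ lie in $[1/\kappa,2\kappa]$. So \eqref{eq:norm} shows that $\E\Vert\Omega-\widehat\Omega\Vert_*^2$ lies between $cK^2/m$ and $CK^2/m$. Finally, $K^2/2\le d_*\le3K^2$.

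\emph{Consequences.}
By Markov's inequality, $\Vert\widetilde\Omega-\Omega_*\Vert_*^2=O_P(d_*/n)$. Since $K^3/m^2\le Cd_*/m$ and $m\le n$, it follows that $(m/d_*)\,\E\Vert\Omega-\Omega_*\Vert_*^2=O_P(1)$. Markov's inequality under $\widehat Q$ gives the contraction. The last claim holds because $(K^3/m^2)/(d_*/n)\le2K/(\alpha^2n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Let $\V=\{j\in\V_0^*:1\le x_{1j}/\sqrt{v_0^*}\le2\}$ and $b=|\V|$. A standard normal variable lies in $[1,2]$ with probability greater than $0.13$. So, with probability tending to one, $b\ge|\V_0^*|/10\ge C_2n/(10\alpha)$.

The set $\V$ depends only on $x_1$, and $x_1$ contributes at most $4v_0^*/n$ to $\bar s(\V)$. Hence $\bar s(\V)/v_0^*\to1$ in probability. By Chebyshev's inequality, $\bar s\in[1/(3\kappa),3\kappa]$ on every true community with probability tending to one.

The first observation alone gives $\sum_{j,l\in\V}S_{jl}\ge b^2v_0^*/n$. When $\bar s(\V)\le2v_0^*$ and $b\ge13n$, it follows that
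\[
\coh(\V)\ge\frac{b/(2n)-1}{b-1}\ge\frac1{4n}.
\]
Apply Proposition~\ref{prop:early} with $\rho=\rho_*$ and $\xi=1/(4n)$. Here $x=(b-1)/(4n)\ge3$, so $x-\log(1+x)\ge x/2$. Adding $\V$ to $\rho_*$ therefore raises the ELBO by at least
\[
\frac{\alpha(b-1)}{16}-\frac12\log(1+b)-C\{(K_*+1)^2\log n+4n\}.
\]
If $C_2$ is a large enough multiple of $C$, this is positive for all large $n$.

Consider the path that lists the true communities and then $\V$. If the search stops before visiting $K_*+1$, it has either not visited $\rho_*$ or found its ELBO smaller than that of the preceding partition. Otherwise it visits a refinement that is better than $\rho_*$. In no case does it return $\rho_*$.
\end{proof}

\end{document}
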